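\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cone}{\mathrm{S}}

\title{\large\bf Elastic-net Regularized Negative Binomial Regression:\\
Oracle Inequalities without Empirical Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
We give a short, elementary proof of the oracle inequalities of Zhang and Jia for the elastic-net in negative binomial regression (NBR) with a random design, under the Stabil Condition. Since counts are nonnegative, they can be discarded from the Hessian. What remains is a Gram matrix, whose sampling error is absorbed by the $\ell_1$ penalty at every sparsity level. Two scalar tail bounds then replace the empirical process theory. The constants improve, and two assumptions are removed. One of these, strong log-concavity of the responses, cannot hold in the NBR. The constant it contributes to the tuning rule is unnecessary when $\log p$ is at most an explicit multiple of $n$, and we give a valid value for it in all cases. The same basic inequality also yields the bounds under the Compatibility Factor Condition.
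\end{quotation}

\section{Introduction}

Counts whose variance exceeds their mean are commonly modeled by negative binomial regression (NBR). We observe independent pairs $(X_i,Y_i)$, $1\le i\le n$, with $X_i\in\R^p$. Given $X_i$, the response $Y_i$ is negative binomial (NB) with mean $\mu_i=e^{X_i^T\beta^*}$ and known dispersion parameter $\theta>0$. Up to a constant, the average negative log-likelihood is
\[
\ell_n(\beta)=\frac1n\sum_{i=1}^n\big[(\theta+Y_i)\log(\theta+e^{X_i^T\beta})-Y_iX_i^T\beta\big].
\]
For large $p$ and sparse $\beta^*$, one adds the penalty of \citet{ZH05}.

\begin{definition}
Given $\lambda_1>0$ and $\lambda_2\ge0$, an elastic-net estimate $\hat\beta$ is any minimizer over $\R^p$ of $\ell_n(\beta)+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2$.
\end{definition}

A minimizer exists because $\ell_n\ge\theta\log\theta$. The main result of \citet{ZJ22}, their Theorem~3, bounds its $\ell_1$ error and its prediction error for a random design. The eigenvalue condition in that theorem concerns only the population Gram matrix, and no relation between the sparsity and the sample size is assumed.

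Results of this kind are usually proved by controlling the centered loss uniformly over an $\ell_1$ ball. \citet{vdG08} and \citet{BLG14} do so for generalized linear models, using symmetrization, contraction and concentration of suprema. Building on the latter paper and on \citet{Bunea08}, \citet{ZJ22} split the NB loss into two empirical processes, establish a stochastic Lipschitz property for each, and localize the estimator in a separate lemma. To handle the unbounded responses they assume strong log-concavity, their condition (H.4). \citet{LWL21} use a similar method and the same condition. A second approach works with the sample Hessian; see \citet{HSYYZ13} and, for the NBR, \citet{XX20}. It requires the product of the sparsity and the tuning parameter to be small, and so does not give the theorem in question.

\medskip
\noindent\textbf{Contributions}:
\begin{itemize}
\item We prove the random-design inequalities from the KKT conditions, one Chernoff bound and Hoeffding's inequality (Theorem~\ref{thm:main}). Two observations make this possible. First, $Y_i\ge0$ removes the responses from the lower bound on the Hessian. Second, the curvature constant for an $\ell_1$ ball decays exponentially in its radius. Their product is therefore bounded, and this product is all that the Gram matrix error costs.

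\item We recover Theorem~3 of \citet{ZJ22}, with its constants, probability and tuning rule, without their conditions (H.3) and (H.4) (Corollary~\ref{cor:zj}). One point needs care. No NB sample satisfies (H.4), so the theorem is vacuous if read literally; we make no use of this. The constant $\gamma$ of (H.4) also appears in the tuning rule. Any $\gamma\ge0$ works when $A^2\log(2p)\le\theta^2n$, where $A$ is the confidence parameter, and an explicit $\gamma$ works for all $n,p,A$. Some such proviso is necessary (Proposition~\ref{prop:h4}).

\item As a byproduct, we obtain their Theorem~1, on the compatibility factor, with a smaller constant and on a wider range (Theorem~\ref{thm:comp}).
\end{itemize}

Several ingredients are borrowed. The KKT inequality for the symmetric Bregman divergence appears in \citet{HZ12} and \citet{HSYYZ13}, and Zhang and Jia use it for fixed designs. Entrywise comparison of Gram matrices is found in \citet{vdGB09}. \citet{LW15} absorb a squared $\ell_1$ remainder into the penalty by means of an $\ell_1$ side constraint. Our closing use of $2xy\le x^2+y^2$ follows \citet{Bunea08}.

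Section~\ref{sec:nbr} states two lemmas and the oracle inequalities. Section~\ref{sec:app} deduces the theorem of Zhang and Jia and discusses (H.4). The theorems and their consequences are proved in Appendix~S1, and the two lemmas in Appendix~S2.

\section{High-dimensional NBR}\label{sec:nbr}

Let $H=\{j:\beta_j^*\ne0\}$, $d=|H|$ and $\Delta=\hat\beta-\beta^*$. The vector $b_H$ agrees with $b$ on $H$ and vanishes elsewhere, and
\[
\cone(c,H)=\{b\in\R^p:\|b_{H^c}\|_1\le c\|b_H\|_1\}.
\]
The pairs need not be identically distributed, so fixed designs are included. Throughout, we assume that for some constants $L,B>0$:
\begin{itemize}
\item (H.1): $\|X_i\|_\infty\le L$ a.s.\ for every $i$;
\item (H.2): $\|\beta^*\|_1\le B$.
\end{itemize}
Let $K$ be any constant with $\max_i|X_i^T\beta^*|\le K$ a.s., for example $K=LB$.

\subsection{Score and Hessian}

With $\rho_i=\mu_i/(\theta+\mu_i)$, the model reads
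\begin{equation}\label{eq:pmf}
P(Y_i=y\mid X_i)=\frac{\Gamma(\theta+y)}{\Gamma(\theta)\,y!}\,\rho_i^y(1-\rho_i)^\theta,\qquad y=0,1,2,\dots.
\end{equation}
One may equally define $\beta^*$ as a minimizer of $\E\ell_n$, because $(\theta+\mu)\log(\theta+e^x)-\mu x$ is minimized only at $x=\log\mu$. Differentiation gives
\begin{align}
\dot\ell_n(\beta^*)&=-\frac1n\sum_{i=1}^n\xi_iX_i,
&\xi_i&:=(1-\rho_i)(Y_i-\mu_i),\label{eq:score}\\
\ddot\ell_n(\beta)&=\frac1n\sum_{i=1}^n\Big(1+\frac{Y_i}{\theta}\Big)w(X_i^T\beta)X_iX_i^T,
&w(x)&:=\frac{\theta^2e^x}{(\theta+e^x)^2}\le e^x.\label{eq:hess}
\end{align}

\begin{lemma}\label{lem:score}
For every $r>0$,
\[
P\big\{\|\dot\ell_n(\beta^*)\|_\infty>Lr(\sqrt{2\theta}+r)\big\}\le2p\,e^{-nr^2}.
\]
\end{lemma}

Concentration inequalities for weighted NB sums are known; see, for example, \citet{ZW17}. We prove this version directly, since its constants do not involve the means $\mu_i$.

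\subsection{KKT conditions}

The symmetric Bregman divergence between $\hat\beta$ and $\beta^*$ is
\begin{equation}\label{eq:D}
D:=\Delta^T[\dot\ell_n(\hat\beta)-\dot\ell_n(\beta^*)]
=\int_0^1\Delta^T\ddot\ell_n(\beta^*+s\Delta)\Delta\,ds\ \ge0 .
\end{equation}
The next inequality is the only property of $\hat\beta$ that the two theorems use.

\begin{lemma}\label{lem:kkt}
Every elastic-net estimate satisfies
\[
D+2\lambda_2\|\Delta\|_2^2\le-\Delta^T[\dot\ell_n(\beta^*)+2\lambda_2\beta^*]
+\lambda_1\big(2\min\{\|\beta^*\|_1,\|\Delta_H\|_1\}-\|\Delta\|_1\big).
\]
\end{lemma}

\subsection{$\ell_q$-estimation error under a compatibility factor}

This subsection is not needed for the main theorem. Let $d\ge1$, $\zeta>1$ and $q\ge1$. The compatibility factor and the weak cone invertibility factor of a nonnegative-definite matrix $G$ are
\[
C^2=\inf_{0\ne b\in\cone(\zeta,H)}\frac{d\,b^TGb}{\|b_H\|_1^2},\qquad
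C_q=\inf_{0\ne b\in\cone(\zeta,H)}\frac{d^{1/q}\,b^TGb}{\|b_H\|_1\|b\|_q}.
\]

\begin{theorem}\label{thm:comp}
Let $0\preceq G\preceq\ddot\ell_n(\beta^*)$ have $C^2,C_q>0$. Suppose that
\[
\|\dot\ell_n(\beta^*)+2\lambda_2\beta^*\|_\infty\le\frac{\zeta-1}{\zeta+1}\lambda_1
\quad\text{and}\quad
\tau:=\frac{L(\zeta+1)d\lambda_1}{2C^2}<1 .
\]
Then
\[
\|\Delta\|_1\le\frac1{1-\tau}\cdot\frac{(\zeta+1)d\lambda_1}{2C^2},\qquad
\|\Delta\|_q\le\frac1{1-\tau}\cdot\frac{2\zeta d^{1/q}\lambda_1}{(\zeta+1)C_q}.
\]
\end{theorem}

Theorem~1 of \citet{ZJ22} takes $G=\ddot\ell_n(\beta^*)$ and $\tau\le1/(2e)$. Its leading factor is $e^{2a_\tau}$, where $a_\tau e^{-2a_\tau}=\tau$. It follows from Theorem~\ref{thm:comp}, since $a_\tau\ge\tau$ and hence $(1-\tau)^{-1}\le1+2\tau\le e^{2a_\tau}$.

\begin{remark}
For a fixed design, \eqref{eq:hess} allows the nonrandom choice $G=n^{-1}\sum_iw(X_i^T\beta^*)X_iX_i^T$. If $\tau<1$ and $\frac{\zeta-1}{\zeta+1}\lambda_1\ge2B\lambda_2+Lr(\sqrt{2\theta}+r)$, Lemma~\ref{lem:score} then gives nonrandom error bounds with probability at least $1-2pe^{-nr^2}$. This serves the purpose of their Theorem~2 without concentration of the Hessian. We do not claim the constants of that theorem.
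\end{remark}

\subsection{Estimation and prediction errors under a random design}

Put $\hat\Sigma=n^{-1}\sum_iX_iX_i^T$ and $\Sigma=\E\hat\Sigma$. Draw a test point $X^*$, independently of the sample, from the average of the laws of the $X_i$. The squared prediction error is $\E^*[X^{*T}\Delta]^2=\Delta^T\Sigma\Delta$, where $\E^*$ integrates over $X^*$ only. We need the Stabil Condition of \citet{Bunea08} only on a small cone: for some $k>0$ and $\varepsilon_n\ge0$,
\begin{equation}\label{eq:stabil}
b^T\Sigma b\ge k\|b_H\|_2^2-\varepsilon_n\qquad\text{for all }b\in\cone(2,H).
\end{equation}
For $A\ge1$, set
\[
r=A\sqrt{\frac{2\log(2p)}n},\qquad a_0=\min_{|x|\le4LB+K}w(x).
\]
Randomness enters through two events, each involving finitely many sample means:
\[
\mathcal E_1=\Big\{\|\dot\ell_n(\beta^*)\|_\infty\le\frac{\lambda_1}4\Big\},\qquad
\mathcal E_2=\Big\{\max_{j,l}|\hat\Sigma_{jl}-\Sigma_{jl}|\le\frac{L\lambda_1}2\Big\}.
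\]

\begin{theorem}\label{thm:main}
Assume (H.1), (H.2) and \eqref{eq:stabil}. Let $\lambda_2\le\lambda_1/(8B)$ and $0<a\le a_0$. On $\mathcal E_1\cap\mathcal E_2$, we have $\Delta\in\cone(2,H)$ and
\begin{equation}\label{eq:main}
\|\Delta\|_1\le\frac{4\lambda_1d}{ak+2\lambda_2}+\frac a{\lambda_1}\varepsilon_n,\qquad
\E^*[X^{*T}\Delta]^2\le\frac{9\lambda_1^2d}{a(ak+2\lambda_2)}+\varepsilon_n .
\end{equation}
Moreover, $P(\mathcal E_1^c)\le(2p)^{-A^2}$ if $\lambda_1\ge4Lr(\sqrt{2\theta}+r)$, and $P(\mathcal E_2^c)\le(2p)^{-A^2}$ if $\lambda_1\ge4Lr$.
\end{theorem}

The theorem holds for all $n$, $p$, $d$ and $\theta>0$. The required size of $\lambda_1$ does not depend on $B$.

\section{Application to the theorem of Zhang and Jia}\label{sec:app}

\subsection{Recovering the original bounds}

\citet{ZJ22} assume the inequality in \eqref{eq:stabil} on the larger set $\mathrm V(3.5,\varepsilon_n,H)$, where
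\[
\mathrm V(c,\varepsilon,H)=\{b:\|b_{H^c}\|_1\le c\|b_H\|_1+\varepsilon\},
\]
and call this condition $S(3.5,\varepsilon_n,k)$. They put $M=16B+2\varepsilon_n$, $\tilde C_{LB}^2=e^{LB}+(1+\theta)e^{2LB}/\theta$ and
\[
a_\star=\min_{|x|\le LM+K,\ |y|\le K}\frac{\theta e^x(e^y+\theta)}{2(\theta+e^x)^2}.
\]
Their tuning rule is
\begin{equation}\label{eq:tune}
\lambda_1\ge\max\Big\{\frac{20\theta AML}{M+\varepsilon_n},\ 4L\big(2\tilde C_{LB}+A\sqrt{2\gamma}\big)\Big\}\sqrt{\frac{2\log(2p)}n},
\qquad\lambda_2\le\frac{\lambda_1}{8B}.
\end{equation}
They make two further assumptions. Condition (H.3) places $\hat\beta$ in a fixed $\ell_1$ ball. Condition (H.4) requires that $\theta>1$ and that, for some $\gamma>0$ and all $x,y$,
\begin{equation}\label{eq:h4}
\psi(x)+\psi(y)-\psi\big(\lceil\tfrac{x+y}2\rceil\big)-\psi\big(\lfloor\tfrac{x+y}2\rfloor\big)\ge\frac\gamma4\|x-y\|_2^2,
\end{equation}
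where $\psi$ is the negative logarithm of the mass function of $(Y_1,\dots,Y_n)$. Of these two assumptions we keep only $\theta\ge1$.

\begin{corollary}[Theorem 3 of Zhang and Jia]\label{cor:zj}
Assume (H.1), (H.2), $\theta\ge1$ and $S(3.5,\varepsilon_n,k)$. Let \eqref{eq:tune} hold with $A\ge1$ and $\gamma\ge0$. With probability at least $1-P(\mathcal E_1^c)-(2p)^{-A^2}$, we have $\Delta\in\mathrm V(3.5,\varepsilon_n/2,H)$ and
\begin{align}
\|\Delta\|_1&\le\frac{2.25^2\lambda_1d}{a_\star k+2\lambda_2}+\Big(1+\frac{a_\star}{\lambda_1}\Big)\varepsilon_n,\label{eq:zj1}\\
\E^*[X^{*T}\Delta]^2&\le\frac{17.71875\,\lambda_1^2d}{a_\star(a_\star k+2\lambda_2)}+\Big(\frac{4\lambda_1}{a_\star}+3.5\Big)\varepsilon_n .\label{eq:zj2}
\end{align}
This probability is at least $1-2(2p)^{-A^2}$ in each of the following cases:
\begin{itemize}
\item[(a)] $\gamma\ge0$ is arbitrary and $A^2\log(2p)\le\theta^2n$;
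\item[(b)] $n,p,A$ are arbitrary and $\gamma\ge(\sqrt{2\theta}+r)^2/2$.
\end{itemize}
\end{corollary}

Outside case (a), rule \eqref{eq:tune} forces $\lambda_1>18\theta^2L$. Thus (a) alone covers every regime in which the tuning parameter is small.

\subsection{The role of strong log-concavity}

Zhang and Jia use (H.4) to obtain sub-Gaussian concentration. This gives probability at least $1-(2p)^{-A^2}$ to their event $\mathcal A$, on which a supremum over $(\beta_1,\beta_2)$ is at most $\lambda_1/4$. With the responses centered at their conditional means, $\mathcal E_1$ is the part of that requirement in which $\beta_2=\beta^*$ and $\beta_1-\beta^*$ lies on a coordinate axis. Hence any hypothesis that yields their bound on $P(\mathcal A)$ also yields the probability $1-2(2p)^{-A^2}$ in Corollary~\ref{cor:zj}, for all $n,p,A$.

\begin{remark}
The NB law is used only to bound $P(\mathcal E_1^c)$. Suppose instead that $Y_i\ge0$ and $\E[e^{t(Y_i-\mu_i)}\mid X_i]\le e^{\gamma t^2/2}$ for all real $t$. Rule \eqref{eq:tune} gives $\lambda_1/4\ge Lr\sqrt{2\gamma}$, so \eqref{eq:score} and the Chernoff bound give $P(\mathcal E_1^c)\le2pe^{-nr^2}\le(2p)^{-A^2}$. For such sub-Gaussian responses, neither (a) nor (b) is needed.
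\end{remark}

NB tails, however, are only exponential. This has two consequences.

\begin{proposition}\label{prop:h4}
Let $\theta\ge1$.
\begin{itemize}
\item[(i)] In model \eqref{eq:pmf}, inequality \eqref{eq:h4} fails for every $\gamma>0$, whether or not $\psi$ is taken conditionally on the design.
\item[(ii)] For every fixed $\gamma\ge0$, there is an instance of the assumptions of Corollary~\ref{cor:zj}, outside cases (a) and (b), in which \eqref{eq:zj1} fails with probability greater than $2(2p)^{-A^2}$.
\end{itemize}
\end{proposition}

\section{Conclusions}

The random-design oracle inequalities for the NBR need the score at a single point and the entries of the Gram matrix. The responses in the Hessian only add curvature, so they require no concentration argument. An a priori bound on $\hat\beta$ need not be assumed, because the inequality that gives the cone condition also gives $\|\Delta\|_1\le4B$. We have treated $\theta$ as known; the effect of estimating it is not addressed here.

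\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of the main results}

Write $u=\|\Delta_H\|_1$ and $N=\|\Delta\|_1$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
\emph{Step 1: radius and cone.} On $\mathcal E_1$ we have $|\Delta^T\dot\ell_n(\beta^*)|\le\lambda_1N/4$. Also $2\lambda_2|\Delta^T\beta^*|\le2\lambda_2Bu\le\lambda_1u/4$. Lemma~\ref{lem:kkt} gives
\begin{equation}\label{eq:s1}
0\le D+2\lambda_2\|\Delta\|_2^2\le\lambda_1\big(2\min\{B,u\}+\tfrac14u-\tfrac34N\big)\le\tfrac34\lambda_1(3u-N).
\end{equation}
The third expression is at most $\lambda_1(2B-N/2)$, so $N\le4B$. The last shows that $N\le3u$, that is, $\Delta\in\cone(2,H)$.

\smallskip
\emph{Step 2: curvature.} By Step 1, $|X_i^T(\beta^*+s\Delta)|\le K+4LB$ for $0\le s\le1$. Discard $Y_i\ge0$ in \eqref{eq:hess}, and then use $\mathcal E_2$:
\[
D\ge a\,\Delta^T\hat\Sigma\Delta\ge a\,\Delta^T\Sigma\Delta-\tfrac12(aLN)\,\lambda_1N .
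\]
Since $a\le w(-4LB)\le e^{-4LB}$, we have $aLN\le4LBe^{-4LB}\le1/e$. Therefore
\begin{equation}\label{eq:s2}
a\,\Delta^T\Sigma\Delta\le D+\tfrac13\lambda_1N .
\end{equation}

\emph{Step 3: the two bounds.} Put $W=a\Delta^T\Sigma\Delta+2\lambda_2\|\Delta\|_2^2$ and $\kappa=ak+2\lambda_2$. Because $3u-N\ge0$, the last factor $\frac34$ in \eqref{eq:s1} may be raised to $\frac43$. Combining this with \eqref{eq:s2} gives
\begin{equation}\label{eq:s3}
W+\lambda_1N\le4\lambda_1u,\qquad\text{and hence}\qquad W\le3\lambda_1u .
\end{equation}
By \eqref{eq:stabil}, $\kappa\|\Delta_H\|_2^2\le W+a\varepsilon_n$. As $u\le\sqrt d\,\|\Delta_H\|_2$, the inequality $2xy\le x^2+y^2$ yields, for every $c>0$,
\[
2c\lambda_1u\le c^2\lambda_1^2d/\kappa+W+a\varepsilon_n .
\]
With $c=2$, the first part of \eqref{eq:s3} gives $\lambda_1N\le4\lambda_1^2d/\kappa+a\varepsilon_n$. With $c=3$, twice the second part gives $W\le9\lambda_1^2d/\kappa+a\varepsilon_n$. Since $a\Delta^T\Sigma\Delta\le W$, this proves \eqref{eq:main}.

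\smallskip
\emph{Step 4: probabilities.} Note that $e^{-nr^2}=(2p)^{-2A^2}$. If $\lambda_1\ge4Lr(\sqrt{2\theta}+r)$, Lemma~\ref{lem:score} gives $P(\mathcal E_1^c)\le(2p)^{1-2A^2}\le(2p)^{-A^2}$. Each $\hat\Sigma_{jl}$ is a mean of $n$ independent variables in $[-L^2,L^2]$. For such a mean, the inequality of \citet{Hoeffding63} states that $P(|\hat\Sigma_{jl}-\Sigma_{jl}|>t)\le2e^{-nt^2/(2L^4)}$. If $\lambda_1\ge4Lr$, take $t=2L^2r$ to get $P(\mathcal E_2^c)\le2p^2(2p)^{-4A^2}\le(2p)^{-A^2}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:zj}]
We have $\cone(2,H)\subset\mathrm V(3.5,\varepsilon_n/2,H)\subset\mathrm V(3.5,\varepsilon_n,H)$, so \eqref{eq:stabil} holds. At $y=0$, the function defining $a_\star$ equals $\frac{1+\theta}{2\theta}w(x)\le w(x)$. As $M\ge4B$, it follows that $a_\star\le a_0$. Apply Theorem~\ref{thm:main} with $a=a_\star$. Its bounds are termwise at most \eqref{eq:zj1} and \eqref{eq:zj2}.

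Since $\varepsilon_n\le M/2$, rule \eqref{eq:tune} gives $\lambda_1\ge\frac{40}3\theta Lr\ge4Lr$ and $\lambda_1\ge4Lr\sqrt{2\gamma}$. In case (a), $r\le\sqrt2\,\theta$, so $\sqrt{2\theta}+r\le2\sqrt2\,\theta\le\frac{10}3\theta$. In case (b), $\sqrt{2\theta}+r\le\sqrt{2\gamma}$. Either way, $\lambda_1\ge4Lr(\sqrt{2\theta}+r)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:comp}]
Assume $\Delta\ne0$. Lemma~\ref{lem:kkt} gives
\begin{equation}\label{eq:s4}
0\le D\le\frac{2\lambda_1}{\zeta+1}\big[(\zeta+1)u-N\big],
\end{equation}
so $\Delta\in\cone(\zeta,H)$ and $u>0$. We bound $D$ from below by self-concordance, as in \citet{Bach10} and \citet{XX20}. Let $\eta=LN$. Since $|(\log w)'|\le1$ and $e^{-\eta}\le1/(1+\eta)$, equations \eqref{eq:hess} and \eqref{eq:D} give
\[
D\ge\Delta^TG\Delta\int_0^1e^{-s\eta}\,ds\ge\frac{\Delta^TG\Delta}{1+\eta}\ge\frac{C^2u^2}{d(1+\eta)} .
\]
Multiply by $\eta$, and use \eqref{eq:s4} with $N[(\zeta+1)u-N]\le(\zeta+1)^2u^2/4$. The result is $\eta/(1+\eta)\le\tau$. Thus $\eta\le\tau/(1-\tau)$, which is the $\ell_1$ bound. The $\ell_q$ bound follows from
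\[
\frac{C_q\,u\,\|\Delta\|_q}{d^{1/q}}\le\Delta^TG\Delta\le(1+\eta)D\le\frac1{1-\tau}\cdot\frac{2\zeta\lambda_1u}{\zeta+1}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:h4}]
For $\theta\ge1$, the ratio of gamma functions in \eqref{eq:pmf} is at least one. By (H.1) and (H.2), each $\rho_i$ is bounded away from $0$ and $1$. Hence, for some constant $c$, both conditionally and unconditionally,
\begin{equation}\label{eq:s5}
P(Y_i=y)\ge e^{-c(1+y)},\qquad y=0,1,2,\dots.
\end{equation}

(i) Take $x=(2m,0,\dots,0)$ and $y=0$ in \eqref{eq:h4}. Since $\psi\ge0$, we get $\gamma m^2\le\psi(x)+\psi(0)\le2c(n+m)$. This is false for large $m$.

(ii) Let $n=p=1$, $X_1=\beta^*=L=B=K=1$ and $k=1/2$, and fix $\varepsilon_n$. Take equality in both parts of \eqref{eq:tune} and let $A\to\infty$, so that $1\le\lambda_1=O(A)$. The right side of \eqref{eq:zj1} is at most the constant $R=20.25+(1+a_\star)\varepsilon_n$. At $T=R+1$, the convex objective has derivative
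\[
\lambda_1\Big(1+\frac T4\Big)-\frac{\theta(Y_1-e^T)}{\theta+e^T}.
\]
For a suitable constant $c'$, this is negative whenever $Y_1>c'A$. Then $\hat\beta>T$, and \eqref{eq:zj1} fails. By \eqref{eq:s5}, this happens with probability at least $e^{-O(A)}$, which exceeds $2\cdot2^{-A^2}$ for large $A$.
\end{proof}

\section{Proofs of the lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{lem:score}]
Condition on the design. Fix $i$ and write $\rho=\rho_i$. For $|t|\le s<1$, expanding the exponentials gives
\[
g(t):=\frac{e^{\rho t}-\rho e^t}{1-\rho}
=1-\sum_{m\ge2}(\rho+\dots+\rho^{m-1})\frac{t^m}{m!}
\ge1-\sum_{m\ge2}(m-1)\frac{s^m}{m!}=(1-s)e^s .
\]
In particular $g(t)>0$, so $z=e^{(1-\rho)t}$ satisfies $\rho z<1$. By \eqref{eq:pmf} and the binomial series, $\E z^{Y_i}=[(1-\rho)/(1-\rho z)]^\theta$. As $\xi_i=(1-\rho)Y_i-\theta\rho$,
\[
\E e^{t\xi_i}=g(t)^{-\theta}\le[(1-s)e^s]^{-\theta}.
\]
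The right side is the moment generating function of a centered gamma variable, and we finish with the usual gamma tail calculation \citep[Section~2.4]{BLM13}. For $|c_i|\le1$ and $h>0$, Markov's inequality with $s=h/(1+h)$ gives
\[
P\Big(\frac1n\sum_{i=1}^nc_i\xi_i>\theta h\Big)\le\big[(1-s)e^{s(1+h)}\big]^{-n\theta}=\big[(1+h)e^{-h}\big]^{n\theta}.
\]
Take $h=v+v^2/2$ with $v=r\sqrt{2/\theta}$. Then $\theta h=r(\sqrt{2\theta}+r)$. Since $1+h\le e^v$, the bound is at most $e^{-n\theta v^2/2}=e^{-nr^2}$. Apply it with $c_i=\pm X_{ij}/L$ for $j=1,\dots,p$, and add the $2p$ probabilities.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:kkt}]
The KKT conditions state that $\dot\ell_n(\hat\beta)+2\lambda_2\hat\beta=-\lambda_1z$ for some $z$ with $\|z\|_\infty\le1$ and $z^T\hat\beta=\|\hat\beta\|_1$. Taking the inner product with $\Delta$ gives
\[
D+2\lambda_2\|\Delta\|_2^2+\Delta^T[\dot\ell_n(\beta^*)+2\lambda_2\beta^*]=-\lambda_1z^T\Delta\le\lambda_1(\|\beta^*\|_1-\|\hat\beta\|_1).
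\]
By the triangle inequality, $\|\beta^*\|_1-\|\hat\beta\|_1$ is at most $2\|\beta^*\|_1-\|\Delta\|_1$. Since $\beta^*_{H^c}=0$, it is also at most $\|\Delta_H\|_1-\|\Delta_{H^c}\|_1=2\|\Delta_H\|_1-\|\Delta\|_1$.
\end{proof}

\end{document}
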